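# Exact convergence exponents of an inexact nonmonotone proximal method at singular minimizers of corank one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal Newton algorithm of Santos and Silva, designed for degenerate problems, takes its proximal parameter from the ratio of the last step length to the gradient norm. We study its local rate, with exact Hessians, at smooth minimizers with a one-dimensional Hessian null space and a finite order of growth $p$. When the upper safeguard on the parameter is removed and the inner curvature tolerance is zero, the rate depends on the order of contact $q$ between the ravine of the objective and the null space. The error is $k^{-2/(p-q-1)}$, up to a logarithmic factor, if $q\le p-2$, and it decreases linearly if $q\ge p$. This holds for every infinite run converging to the minimizer, except possibly those tangent to the range of the Hessian. For convex functions of this class, the power law first appears at $p=6$, and its worst exponent is $4/(p-4)$. This exponent is attained by explicit strictly convex polynomials in two variables, from starting points at which Newton's method converges linearly.

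**Keywords:** Proximal point algorithms; regularized Newton methods; singular Hessian; local convergence; lower bounds.

**AMS Classification:** 49M15; 65K05; 90C30.

## 1 Introduction

Newton's method loses its quadratic convergence when the Hessian is singular at the solution, and proximal regularization is a usual remedy. Santos and Silva [14] proposed the Algorithm INPPA for such problems. Each iteration applies truncated conjugate gradients to $(\nabla^2f(x_k)+I/t_k)s=-\nabla f(x_k)$, checks an angle condition and performs a nonmonotone line search. After an accepted step, it sets

$$t_{k+1}=\min\Big\{t_{\max},\ \max\Big\{t_{\min},\ \gamma_2\frac{\|x_{k+1}-x_k\|}{\|\nabla f(x_k)\|}\Big\}\Big\},\qquad \gamma_2>1. \tag{1}$$

Their theorem gives global convergence to stationarity, without a rate. We ask how far it can be strengthened at a singular minimizer. A finite $t_{\max}$ is an evident obstacle, so the main case is $t_{\max}=\infty$. The rule (1) then permits geometric growth of $t_k$, and one might expect linear convergence.

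Three lines of work are close to this question.

- Regularized and trust-region methods converge superlinearly under a local error bound or the Polyak–Łojasiewicz inequality [10, 12, 13]. These hypotheses fail at an isolated singular minimizer. There, the theory of Attouch and Bolte [1] gives sublinear upper bounds for the exact proximal method with bounded parameters.
- Newton-type methods at singular roots have long been studied by separating the null space from its complement [3, 9, 11]. In particular, Decker and Kelley [4] proved sublinear convergence of the chord method.
- Doikov, Mishchenko and Nesterov [6] obtained a linear rate for an adaptive regularized Newton method on functions that are uniformly convex of degree four and have a Lipschitz third derivative. Davis, Drusvyatskiy and Jiang [2] obtained a nearly linear rate for an adaptive gradient method under fourth-order growth and a constant-rank condition.

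We use the classical splitting of the second group and the notion of ravine from [2]. To our knowledge, no local rate at a singular minimizer was known for (1).

In this work we consider exact Hessians and minimizers at which the Hessian has a one-dimensional null space. The *ravine* is the curve on which the gradient belongs to that null space. Suppose that $f$ grows with finite order $p$ along the ravine, and let $q$ be the order of contact of the ravine with its tangent line. Apart from runs tangent to the range of the Hessian, every infinite run converging to the minimizer behaves as follows (Theorems 4.4 and 4.5, under Assumptions A1 and A2).

| Safeguard | Ravine | Error after $k$ iterations |
|---|---|---|
| $t_{\max}<\infty$ | any $q$ | of exact order $k^{-1/(p-2)}$ |
| $t_{\max}=\infty$ | $q\le p-2$ | $k^{-2/(p-q-1)}$, up to a logarithmic factor |
| $t_{\max}=\infty$ | $q=p-1$ | at most $e^{-c\sqrt k}$; linear for a small angle threshold |
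| $t_{\max}=\infty$ | $q\ge p$ | linear |

The second row is the usual one, because $q=2$ whenever $\nabla^3f(x_*)[e,e]\neq0$ for a null vector $e$. It also occurs for convex functions, for instance for

$$f(u,v)=u^6+\tfrac16u^4v+u^2v^2+v^4+8v^2 .$$

Here the error of INPPA is $k^{-2+o(1)}$, from points at which Newton's method converges linearly with ratio $4/5$.

The cause is a delayed feedback. A long step along a curved ravine lands on its wall, where the gradient is dominated by its transversal component. The next step corrects this component at little cost, but (1) divides by it and reduces the parameter.

Sect. 2 describes the geometry near the minimizer. Sect. 3 recalls the algorithm and analyzes one iteration. The rates are proved in Sect. 4, convex functions are treated in Sect. 5, and Sect. 6 contains final remarks. The facts about conjugate gradients are collected in the Appendix.

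## 2 Preliminaries

The norm is Euclidean. The letters $c$ and $C$, without subscripts, denote positive constants that may change between occurrences. The symbol $\asymp$ means that a ratio lies between two such constants.

Let $x_*$ be a local minimizer of $f$ at which the Hessian has a one-dimensional null space. The algorithm is invariant under translations and orthogonal changes of variables. We therefore write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ and suppose that

$$x_*=0,\qquad f(0)=0,\qquad \nabla^2f(0)=\operatorname{diag}(0,D),\qquad \mu:=\lambda_{\min}(D)>0 .$$

By the implicit function theorem, $\nabla_vf(u,v)=0$ defines a curve $v=h(u)$ near the origin, with $h(0)=h'(0)=0$. This curve is the ravine. Put $\phi(u):=f(u,h(u))$.

**Assumption A1.** The function $f\in C^2(\mathbb R^n)$, $n\geq2$, is of class $C^\infty$ near a local minimizer as above, and $\phi$ vanishes at $0$ to a finite order $p$.

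The order is finite, for example, at a strict minimizer of an analytic function. Necessarily $p$ is even and $p\ge4$. For small $u\ne0$, we have $\phi''>0$, both $\phi'$ and $\phi'''$ have the sign of $u$, and

$$|\phi^{(j)}(u)|\asymp|u|^{p-j}\quad(j\le3),\qquad \frac{\phi'(u)}{\phi''(u)}=\frac u{p-1}+O(u^2). \tag{2}$$

Let $q\in\{2,3,\dots,\infty\}$ be the order to which $h$ vanishes at $0$.

At a point $x$ near the origin, define

$$w:=v-h(u),\quad g:=\nabla f(x),\quad H:=\nabla^2f(x),\quad z:=\nabla_vf(x),\quad G:=\|g\|,\quad P:=|\phi'(u)|.$$

The function $F(u,w):=f(u,h(u)+w)$ satisfies $F(u,0)=\phi(u)$ and $F_w(u,0)=0$. Consequently,

$$\begin{gathered}F-\phi,\ \ F_u-\phi',\ \ F_{uu}-\phi''=O(\|w\|^2),\qquad F_{uw}=O(\|w\|),\\ z=F_w=Dw+O(\|x\|\|w\|),\qquad F_{ww}=D+O(\|x\|).\end{gathered} \tag{3}$$

Since $g=(F_u-h'^\top z,\ z)$, it follows that

$$g=(\phi',z)+O(\|x\|\|z\|),\qquad G=(1+O(\|x\|))\sqrt{P^2+\|z\|^2},\qquad \|w\|=O(G). \tag{4}$$

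In particular, the origin is an isolated stationary point.

Let $\tau:=(1,h'(u))$, and decompose a step as $s=a\tau+(0,b)$. The chain rule gives

$$g^\top s=F_ua+z^\top b,\qquad \tau^\top Hs=(F_{uu}-z^\top h'')a+F_{uw}^\top b,\qquad (Hs)_v=F_{uw}a+F_{ww}b, \tag{5}$$

and hence

$$s^\top Hs=\phi''a^2+b^\top F_{ww}b+O(\|w\|)(a^2+\|b\|^2). \tag{6}$$

Quantities at the new point $x+s$ carry the subscript $+$. Thus

$$u_+=u+a,\qquad w_+=w+b-\Delta(a),\qquad \Delta(a):=h(u+a)-h(u)-h'(u)a. \tag{7}$$

The proximal parameter will be measured against the scale

$$T:=c_T|u|^{\nu+2-p},\qquad \nu:=\max\Big\{0,\frac{p-q-1}2\Big\}.$$

This scale increases to infinity as $|u|$ decreases to zero, and

$$TP\asymp|u|^{1+\nu},\qquad T\phi''\asymp|u|^\nu . \tag{8}$$

If $q\le p-1$, then $\frac12\|Dh''(u)\|PT^2$ has a positive limit as $u\to0$, and we choose $c_T$ to make that limit $1$. If $q\ge p$, we take $c_T=1$.

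Finally, insert the leading term of $h''$ into $\Delta(a)=a^2\int_0^1(1-y)h''(u+ya)\,dy$. For small $u\neq0$ and $0<|a|\le|u|/2$, this yields

$$\frac{\|D\Delta(a)\|}{P}=\psi\,\Big(\frac a{TP}\Big)^2,\qquad \begin{cases}\psi\asymp1\ \text{ and }\ \psi=1+O(|u|+|a/u|),& q\le p-1,\\ \psi=O(|u|),& q\ge p.\end{cases} \tag{9}$$

## 3 The algorithm

We restate the method of [14] with exact Hessians and zero stopping tolerance. A subscript $k$ indicates evaluation at $x_k$, and $m_k(s):=g_k^\top s+\frac12s^\top H_ks$.

**Algorithm INPPA.** Choose $\gamma_0,\gamma_1,\beta\in(0,1)$, $\gamma_2>1$, $\theta\in[0,1)$, bounds $0<t_{\min}<t_{\max}\le\infty$, a finite $t_0\in[t_{\min},t_{\max}]$ and a point $x_0$. Set $C_0=f(x_0)$ and $Q_0=1$. While $g_k\ne0$:

1. Compute $s_k$ by the Algorithm CG-Steihaug of the Appendix, with matrix $A_k=H_k+I/t_k$, radius $t_kG_k$, forcing term $\eta_k$ and curvature tolerance $\epsilon$.
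2. If $g_k^\top s_k>-\theta G_k\|s_k\|$, the iteration is *unsuccessful*. Keep $x_k$, $C_k$ and $Q_k$, and set $t_{k+1}=\gamma_0\|s_k\|/G_k$.
3. Otherwise the iteration is *successful*. Let $\sigma_k=-g_k^\top s_k/(s_k^\top H_ks_k+i\|s_k\|^2)$, where $i\ge0$ is the least integer that makes the denominator positive. Take the first $\alpha$ in the list $1,\sigma_k,\beta\sigma_k,\beta^2\sigma_k,\dots$ for which
$$f(x_k+\alpha s_k)\le C_k+\gamma_1m_k(\alpha s_k). \tag{10}$$
Set $d_k=\alpha s_k$ and $x_{k+1}=x_k+d_k$, and define $t_{k+1}$ by (1). For some $\xi_k\in[0,1]$, set $Q_{k+1}=\xi_kQ_k+1$ and $C_{k+1}=(\xi_kQ_kC_k+f(x_{k+1}))/Q_{k+1}$.

The values $t_{\max}=\infty$ and $\theta=0$ are not admitted in [14]. They switch off the upper safeguard and the angle test, respectively.

**Assumption A2.** The forcing terms satisfy $0\le\eta_k\to0$, and $0\le\epsilon\le1/(4t_{\max})$.

The second condition prevents the curvature test from overriding the proximal term. For $t_{\max}=\infty$ it means $\epsilon=0$, which is the original test of Steihaug [15]. Assumptions A1 and A2 are in force from now on.

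**Lemma 3.1.** *Let $M\ge\|H_k\|$, with $M>0$.*

*i) We have $\|s_k\|\le t_kG_k$, $\ -g_k^\top s_k\ge G_k^2/(M+1/t_k)$ and $s_k^\top H_ks_k\le-g_k^\top s_k$.*

*ii) If $A_k\succ\epsilon I$ and $\|A_k^{-1}g_k\|<t_kG_k$, then*

$$\|A_ks_k+g_k\|\le\eta_kG_k,\qquad s_k^\top A_ks_k=-g_k^\top s_k. \tag{11}$$

*iii) Every accepted step satisfies $d_k^\top H_kd_k\le-g_k^\top d_k$, and $f(x_k)\le C_k\le f(x_0)$ for all $k$.*

*iv) An unsuccessful iteration has $\theta(1+Mt_k)>1$ and $\gamma_0(1-\theta)/M\le t_{k+1}\le\gamma_0t_k$.*

*Proof.* Items i) and ii) are proved in the Appendix.

The first inequality in iii) follows from i) if $\alpha=1$, and from $\alpha\le\sigma_k$ otherwise. It gives $m_k(d_k)\le\frac12g_k^\top d_k<0$. By induction, the line search terminates and $f(x_{k+1})\le C_{k+1}\le C_k$.

By i), the cosine between $s_k$ and $-g_k$ is at least $1/(1+Mt_k)$. Failure of the angle test thus implies $\theta(1+Mt_k)>1$. In that case $\|s_k\|/G_k\ge1/(M+1/t_k)\ge(1-\theta)/M$, which proves iv). □

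Fix a bound $M$ for the Hessian near the origin, and define

$$\underline t:=\min\Big\{t_{\min},\frac{\gamma_0(1-\theta)}M\Big\},\qquad \lambda:=\frac1{1+\mu\underline t},\qquad \lambda_1:=\frac{1+\lambda}2,\qquad K_0:=\max\Big\{4\gamma_2,\frac4{1-\lambda}\Big\}.$$

Lemma 3.1 iv) has three consequences. Every infinite run has infinitely many successful iterations. Near the origin, a string of unsuccessful iterations that starts with parameter $t$ has length $O(\log(2+t))$. Moreover, $t_k\ge\underline t$ for all $k$ if the run stays near the origin, and for all large $k$ if it converges there.

### 3.1 One iteration near the minimizer

A *state* is a pair $(x,t)$ with $x\ne0$ near the origin and $t\ge\underline t$. Given constants $K$, $R$ and $\bar t$, we call it

- a *ravine state* if $G\le KP$ and $t\le RT$;
- a *stiff state* if $G>K_0P$ and $t\le\bar t$.

In estimates for one iteration we omit the index $k$. The symbol $o(1)$ then denotes a quantity that tends to zero with $\|x\|+\eta$, uniformly over the states with the given constants. These estimates are asserted for $\|x\|+\eta$ small enough.

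**Lemma 3.2.** *Suppose that the state is stiff, or that $G\le KP$ and $t=O(|u|^{2-p})$. The latter case includes the ravine states, and in it $H\succ0$. Then $tG=o(1)$, the relations (11) hold, and*

$$a=-\frac t{1+t\phi''}\big(\phi'+o(G)\big),\qquad b=-(D+I/t)^{-1}z+o(G). \tag{12}$$

*Proof.* In the second case, $tG=O(|u|)$ and $\|w\|=O(P)=o(\phi'')$. Hence $H\succ0$ by (6), and Lemma 3.1 ii) applies.

In a stiff state, $t$ lies in a fixed compact subinterval of $(0,\infty)$, and $A=\operatorname{diag}(1/t,\,D+I/t)+o(1)$. Therefore $tG=o(1)$, $A\succeq I/(2t)\succ\epsilon I$, and

$$\frac{\|A^{-1}g\|}{tG}\le\frac1{K_0}+\lambda+o(1)<1.$$

So Lemma 3.1 ii) applies again.

In both cases, $As+g=o(G)$, while $|a|+\|b\|=O(tG)$, $\|w\|=O(G)$ and $h'=o(1)$. Take the inner product of $As+g$ with $\tau$, and then take its $v$-component. By (3) and (5),

$$(\phi''+1/t)a=-\phi'+o(G),\qquad (F_{ww}+I/t)b=-z+o(G).$$

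These relations give (12). □

When $G\le KP$, the error $o(G)$ is also $o(P)$. In the second case of Lemma 3.2, (2) and (12) therefore give

$$au<0,\qquad |a|\le\frac{|u|}2,\qquad |a|=(1+o(1))\frac{tP}{1+t\phi''}\asymp tP. \tag{13}$$

The next result shows that the line search is inactive in both kinds of state.

**Lemma 3.3.** *A successful iteration at a ravine state or a stiff state accepts $\alpha=1$, and*

$$z_+=(I+tD)^{-1}z-D\Delta(a)+o(G). \tag{14}$$

*Proof.* In a ravine state, $\Delta(a)=O(G)$ by (9) and (13). In a stiff state, $\Delta(a)=O(a^2)=o(G)$. Thus $w_+=O(G)$ at $x+s$, and (14) follows from (3), (7) and (12).

By (11),

$$m(s)=-\tfrac12s^\top As-\frac{\|s\|^2}{2t}\le-\frac{\|s\|^2}{2t}.$$

Put $E:=f(x+s)-f(x)-m(s)$. Since $C_k\ge f(x)$ and $\gamma_1<1$, it suffices to prove that $E\le o(\|s\|^2/t)$.

If $t\le G^{-1/4}$, which covers the stiff states, then $E=O(\|s\|^3)=O(t^2G)\,\|s\|^2/t$, as required.

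Otherwise we are at a ravine state with $t>G^{-1/4}$. Since $w$, $w_+$ and $b$ are $O(G)$, the relations (3), (5) and (6) give

$$E=\phi(u+a)-\phi(u)-\phi'(u)a-\tfrac12\phi''(u)a^2+O(G^2+Ga^2).$$

The Taylor remainder of $\phi$ is negative, because $\phi'''$ has the sign of $u$ between $u$ and $u+a$, while $au<0$. Moreover, $G^2=O(a^2/t^2)$ by (13), and $Ga^2=(tG)\,a^2/t$. Both terms are $o(\|s\|^2/t)$. □

## 4 Local convergence

At points with $u\ne0$ we use the normalized variables

$$r:=t/T,\qquad Z:=\|z\|/P,\qquad Y:=G/P=(1+o(1))\sqrt{1+Z^2}.$$

The following lemma expresses the feedback described in the Introduction. A large value of $Y$ reduces the next parameter. When $\nu>0$, a large parameter in turn produces a large next value of $Y$.

**Lemma 4.1.** *There are constants $\chi$ and $\Lambda$, depending only on $f$ and $\gamma_2$, such that a successful iteration at a ravine state satisfies*

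$$r_+\le\gamma_2\frac rY+o(1),\qquad Z_+\le\max\{\lambda Z,\chi r^2\}+o(1),\qquad \frac{r_+}{Y_+}\le\Lambda+o(1). \tag{15}$$

*If $\nu>0$, one may take $\chi=1$ and $\Lambda=\gamma_2/\sqrt2$. If $q\ge p$, one may take $\chi=0$.*

*Proof.* We have $\|s\|\le(1+o(1))|a|+O(G)$, $T_+\ge T$ and $1/T=o(1)$. Hence (1) gives

$$r_+\le\gamma_2\frac{|a|}{GT}+o(1). \tag{16}$$

Together with (13), this proves the first inequality.

Suppose that $t\le T^{1/2}$. Then $r$, $r_+$ and $a/u$ are $o(1)$. It follows that $P_+/P=1+o(1)$ and $\Delta(a)=o(P)$. By (14), $Z_+\le\lambda Z+o(1)$, and the other two inequalities hold.

Suppose now that $t>T^{1/2}$. Then (14) becomes $z_+=-D\Delta(a)+o(P)$.

If $\nu>0$, both $t\phi''$ and $a/u$ are $o(1)$, by (8). Therefore (9) and (13) give

$$Z_+=r^2+o(1),\qquad Y_+=\sqrt{1+r^4}+o(1). \tag{17}$$

The third inequality follows from $r_+\le\gamma_2r+o(1)$ and $r/\sqrt{1+r^4}\le1/\sqrt2$.

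If $\nu=0$, then $P/P_+\le2^p$, so $Z_+\le2^p\psi r^2+o(1)$. This proves the second inequality, with $\chi=0$ when $q\ge p$. Furthermore, $|a|/(TP)\le|u|/(2TP)$ is bounded by a constant that depends only on $f$. The third inequality now follows from (16) and $Y,Y_+\ge1-o(1)$. □

We say that a run is a *ravine run* if it is infinite, converges to $0$, and consists of ravine states from some index on, for some constants $K$ and $R$.

**Lemma 4.2.** *For any $K$ and $R$ there is $\delta>0$ with the following property. If $(x_k,t_k)$ is a ravine state with these constants, $\|x_k\|\le\delta$, and $\eta_j\le\max\{\delta,G_j\}$ for all $j\ge k$, then the run is a ravine run.*

*Proof.* Put

$$\Lambda':=\max\{\Lambda+1,2R\},\qquad R':=\gamma_2\Lambda'+1,\qquad Z':=\max\Big\{K,\ \chi R'^2+1,\ \frac1{1-\lambda}\Big\}.$$

Consider the conditions

$$r\le\Lambda'Y,\qquad r\le R',\qquad Z\le Z',\qquad 0<|u|\le\delta .$$

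They hold at index $k$. For small $\delta$, they imply that the state is a ravine state with constants $Z'+2$ and $R'$, and that $\|x\|\le2|u|$.

Choose $\delta$ so that the error terms in (15), for these constants, are at most $1$. Then (13) and (15) show that a successful iteration preserves the four conditions. An unsuccessful iteration also preserves them, because it only reduces $r$.

Thus $u_j\ne0$ for every $j\geq k$, and the run is infinite. By (13), each successful iteration reduces $|u|$ by at least $c|u|^{p-1}$. Hence $u_j\to0$ and $x_j\to0$. □

The next lemma describes the approach to the ravine.

**Lemma 4.3.** *Fix $\bar t\ge\max\{t_{\min},4\gamma_2/\mu\}$ and $\kappa>0$. There is $\delta>0$ with the following property. Suppose that $0<\|x_k\|\le\delta$, $\underline t\le t_k\le\bar t$, and $\eta_j\le\max\{\delta,G_j\}$ for all $j\ge k$. If the run is not a ravine run, then all states from index $k$ on are stiff, the run stops at $0$ or converges to it R-linearly, and $|u_k|<\kappa\|x_k\|$.*

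*Proof.* Consider a successful iteration at a stiff state. By (12),

$$\gamma_2\frac{\|s\|}G\le\frac{\gamma_2\bar t}{K_0}+\frac{\gamma_2}\mu+o(1)\le\bar t,$$

so $t_+\le\bar t$. Also $P_+=P+o(G)$ and $\Delta(a)=o(G)$. Hence (4) and (14) give

$$G_+\le\big(1/K_0+\lambda+o(1)\big)G\le\lambda_1G .$$

As long as the states are stiff, the total displacement is therefore at most $\bar tG_k/(1-\lambda_1)=O(\|x_k\|)$. For small $\delta$, this justifies the repeated use of these estimates.

Suppose that a state is not stiff, and take the first such state. It has $G\le K_0P$ and $t\le\bar t\le T$. By Lemma 4.2, the run is then a ravine run.

In the remaining case all states are stiff, and strings of unsuccessful iterations have bounded length. So the run stops at the origin or converges to it R-linearly. Sum (12) over the successful iterations $j\ge k$, using $P_j\le\sqrt{P_jG_j}$ and $P_j=O(\|x_k\|^{p-1})$. As $\delta\to0$, this gives

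$$|u_k|\le\bar t\sum_j\big(P_j+o(G_j)\big)=O(\|x_k\|^{p/2})+o(\|x_k\|).$$

The right-hand side is less than $\kappa\|x_k\|$ for small $\delta$. □

We can now identify the runs that follow the ravine.

**Theorem 4.4.** *Suppose that Assumptions A1 and A2 hold.*

*i) Let $\theta>0$. If an infinite run converges to $0$ and is not a ravine run, then $\{t_k\}$ is bounded, the states are eventually stiff, the convergence is R-linear, and $u_k/\|x_k\|\to0$.*

*ii) Let $\theta\ge0$, and fix the other parameters, including $t_0$. For every $\kappa>0$ there is $\delta>0$ such that the run is a ravine run whenever*

$$0<\|x_0\|\le\delta,\qquad |u_0|\ge\kappa\|x_0\|,\qquad \eta_k\le\max\{\delta,G_k\}\ \text{ for all }k.$$

The last condition holds for the choice $\eta_k=\min\{1/k,G_k\}$ used in [14].

*Proof.* Item ii) is Lemma 4.3 with $k=0$ and $\bar t\ge t_0$.

For i), suppose first that $\liminf t_k<\infty$. Then Lemma 4.3 applies at some large index, with a suitable $\bar t$, and all later states are stiff. The lemma therefore applies at every large index, for any fixed $\kappa$. This gives the conclusion.

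It remains to show that $t_k\to\infty$ forces a ravine run. In this case $t_{\max}=\infty$, and along the successful iterations

$$\|d_k\|/G_k=t_{k+1}/\gamma_2\to\infty .$$

By Lemma 3.1 iii), $d_k^\top H_kd_k\le G_k\|d_k\|=o(\|d_k\|^2)$. Thus the $v$-component of $d_k/\|d_k\|$ tends to zero. The angle test and (4) now give $P_k\ge(\theta-o(1))G_k$. Since unsuccessful iterations do not move the iterate,

$$G_k\le(2/\theta)P_k\quad\text{for all large }k. \tag{18}$$

At a late successful iteration, write $d=\alpha\big(a\tau+(0,b)\big)$, where $\|b\|=o(|a|)$. From $d^\top Hd\le-g^\top d$, together with (5), (6) and (18), we obtain

$$(1-o(1))\,\phi''\alpha^2a^2\le(1+o(1))\,P\alpha|a| .$$

Hence $\alpha|a|\le|u|/2$. So $|u|$, $P$ and $T$ change by bounded factors, and

$$t_+\asymp\alpha|a|/P=O(|u_+|^{2-p}).$$

Unsuccessful iterations reduce $t$, so $t_k=O(|u_k|^{2-p})$ for all large $k$. If $\nu=0$, these are ravine states.

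If $\nu>0$, Lemma 3.2 gives $b=O(P)$ and $|a|\asymp tP$, whence $r_+\asymp\alpha r$. By (7), and by (18) at both ends of the step,

$$\Delta(\alpha a)=w-w_++\alpha b=O\big((1+\alpha)P\big).$$

Now (9) yields $\alpha^2r^2=O(1+\alpha)$. Therefore $r_+=O(1)$ if $\alpha\le1$, and $r=O(1)$ if $\alpha>1$. Ravine states with fixed constants thus occur at arbitrarily large indices, and Lemma 4.2 completes the proof. □

The rates are established next.

**Theorem 4.5.** *Under Assumptions A1 and A2, every ravine run satisfies*

$$\frac{\|x_k\|}{|u_k|}\to1,\qquad G_k\asymp\|x_k\|^{p-1},\qquad \liminf_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge\frac12 .$$

*Moreover, the following statements hold for large $k$, with constants that may depend on the run.*

*i) If $t_{\max}<\infty$, then $\|x_k\|\asymp k^{-1/(p-2)}$.*

*ii) If $t_{\max}=\infty$ and $q\le p-2$, then*

$$c\,k^{-2/(p-q-1)}\le\|x_k\|\le C\Big(\frac{\log k}k\Big)^{2/(p-q-1)}. \tag{19}$$

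*The logarithm can be omitted if $\theta<2/\sqrt{4+\gamma_2^8}$.*

*iii) If $t_{\max}=\infty$ and $q=p-1$, then $\|x_k\|\le e^{-c\sqrt k}$. The convergence is Q-linear if $\theta$ is below a positive threshold depending only on $f$ and $\gamma_2$.*

*iv) If $t_{\max}=\infty$ and $q\ge p$, the convergence is Q-linear.*

*Proof.* In ravine states, $v=O(u^2)$ and $G\asymp P$. Together with (13), this proves the opening assertions.

If $t_{\max}<\infty$, then $|a|\asymp|u|^{p-1}$. Each successful iteration thus increases $|u|^{2-p}$ by an amount $\asymp1$. Strings of unsuccessful iterations have bounded length, and i) follows.

For the rest of the proof, let $t_{\max}=\infty$ and consider only large indices.

*The lower bound.* Define $\Phi_k:=|u_k|^{-\nu}$ if $\nu>0$, and $\Phi_k:=\log(1/|u_k|)$ if $\nu=0$. By (8) and (13),

$$\Phi_{k+1}-\Phi_k\asymp r_k\quad\text{at successful iterations}. \tag{20}$$

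Since $\{r_k\}$ is bounded, $\Phi_k=O(k)$. This is the left inequality in (19).

*Recovery of the parameter.* At a successful iteration, $t_+\ge\gamma_2|a|/G$. Hence

$$\frac{r_+}r\ge\frac{(1+o(1))\,\gamma_2}{(1+t\phi'')\,Y}\cdot\frac T{T_+}, \tag{21}$$

where $t\phi''=O(r)$, $T/T_+=1-O(r)$ and $T/T_+\ge2^{-p}$.

By (12) and (13), $\|b\|/|a|=O(Z)+o(1)$. So both $s$ and $-g$ make an angle $O(Z)+o(1)$ with the vector $(-u,0)$. We can therefore fix $\zeta>0$, and then $\hat r>0$, such that:

- (a) every iteration with $Z\le\zeta$ is successful;
- (b) if $Z\le\zeta$ and $r<\hat r$, then $r_+\ge\sqrt{\gamma_2}\,r$;
- (c) every successful iteration with $r<\hat r$ has $Z_+\le\max\{\lambda_1Z,\zeta\}$.

Here (a) uses $\theta<1$, (b) follows from (21), and (c) follows from (15) once $\chi\hat r^2\le\zeta/2$.

Call a successful iteration *long* if $r\ge\hat r$, and *short* otherwise. Since $\{Z_k\}$ is bounded, (c) provides an integer $J$ such that $Z\le\zeta$ after $J$ short iterations with no long one among them. From then until the next long iteration, every iteration is successful and multiplies $r$ by at least $\sqrt{\gamma_2}$.

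Put $\ell_k:=\log(1/|u_k|)$. During the first $J$ successful iterations after index $k$, we have $|u|\ge2^{-J}|u_k|$. Each intervening string of unsuccessful iterations thus has length $O(\ell_k)$. The subsequent geometric growth starts from $r\ge\underline t/T$, and so it also takes $O(\ell_k)$ iterations. Consequently, a long iteration occurs within $O(\ell_k)$ iterations of every large index $k$.

The sequence $\{\ell_k\}$ is eventually nondecreasing, so (20) gives

$$\Phi_k\ge ck/\ell_k-C .$$

If $\nu>0$, then $\ell_k=O(\log k)$ by the lower bound, and the right inequality in (19) follows. If $\nu=0$, then $\Phi_k=\ell_k$, and therefore $\ell_k\ge c\sqrt k$.

*Runs with finitely many unsuccessful iterations.* For such a run, (21) gives $r_{k+1}\ge c_1r_k$ for all large $k$, with a fixed $c_1\in(0,1)$. After a long iteration, $r$ stays above $c_1^{J+1}\hat r$ throughout the next $J$ short iterations. It then increases until the next long one. Hence $\liminf r_k>0$, and (20) gives $\Phi_{k+1}-\Phi_k\asymp1$. This removes the logarithm when $\nu>0$, and it gives Q-linear convergence when $\nu=0$.

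It remains to check that the stated conditions allow only finitely many unsuccessful iterations. Taking upper limits in (15), we obtain successively

$$\limsup\frac{r_k}{Y_k}\le\Lambda,\qquad \limsup r_k\le\gamma_2\Lambda,\qquad \limsup Z_k\le\chi\gamma_2^2\Lambda^2. \tag{22}$$

If $q\ge p$, then $Z_k\to0$, and (a) applies. In general, (11), (13) and $H\succ0$ give

$$\frac{-g^\top s}{G\|s\|}\ge\frac{\|s\|}{tG}\ge\frac{1+o(1)}{(1+t\phi'')\,Y}.$$

By (8) and (22), the lower limit of the right-hand side is at least a positive number depending only on $f$ and $\gamma_2$. If $\nu>0$, then $t\phi''\to0$ and $\limsup Z_k\le\gamma_2^4/2$, so this number can be taken to be $2/\sqrt{4+\gamma_2^8}$. For any smaller $\theta$, the angle test eventually always passes. □

**Remark 4.6.** Consider case ii) with $\theta<2/\sqrt{4+\gamma_2^8}$. Then (15), (17) and (21) show that the normalized parameter obeys the delay equation

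$$r_{k+1}=\frac{\gamma_2\,r_k}{\sqrt{1+r_{k-1}^4}}+o(1),$$

whose leading term does not depend on $f$. The value $\theta=0$ is included, so the rule (1) causes the slowdown even without the angle test.

## 5 Convex examples

The quartic $u^4+(v-u^2)^2$ has $p=4$ and $q=2$. With $t_{\max}=\infty$, its ravine runs have error $k^{-2+o(1)}$. This function is not convex near the origin, and convexity does restrict the bending of the ravine. The next theorem gives the exact extent of that restriction. The argument for its first part is that of Glaeser's inequality for nonnegative functions [7].

**Theorem 5.1.** *Let $t_{\max}=\infty$, and suppose that Assumption A2 holds.*

*i) If $f$ satisfies Assumption A1 and is convex near $0$, then $q\ge p/2+1$. Thus case ii) of Theorem 4.5 cannot occur for $p=4$. For $p\ge6$, every ravine run satisfies $\|x_k\|=O\big((\log k/k)^{4/(p-4)}\big)$.*

*ii) Let $p\ge6$ be even and $q=p/2+1$. The polynomial*

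$$f(u,v)=u^p+\frac{2u^qv}{q(q-1)}+u^2v^2+v^4+8v^2 \tag{23}$$

*is strictly convex on $\mathbb R^2$ and satisfies Assumption A1 with these orders. Suppose that $\theta>0$ and $\sup_k\xi_k<1$. From any starting point, either an iterate lies exactly on the line $u=0$, or the run is a ravine run and, for large $k$,*

$$c\,k^{-4/(p-4)}\le\|x_k\|\le C\Big(\frac{\log k}k\Big)^{4/(p-4)}.$$

*Proof.* For i), evaluate $\tau^\top H\tau\ge0$ at the point with $w=\varepsilon h''(u)$, where $\varepsilon>0$ is small. By (3) and (5),

$$0\le\phi''+C\varepsilon^2\|h''\|^2-\tfrac\mu2\varepsilon\|h''\|^2 .$$

Fixing $\varepsilon$ small enough gives $\|h''\|^2=O(\phi'')$, that is, $2(q-2)\ge p-2$. The remaining assertions follow from Theorem 4.5.

For ii), put $U:=u^{q-2}$, so that $u^{p-2}=U^2$ and $u^2\le1+U^2$. Then

$$f_{uu}=2v^2+2Uv+p(p-1)U^2\ge\tfrac32v^2+10U^2,\qquad f_{vv}=16+12v^2+2u^2,$$

$$f_{uv}^2\le u^2(4|v|+|U|)^2\le20u^2v^2+5u^2U^2 .$$

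Hence $f_{uu}f_{vv}\ge24v^2+120U^2v^2+20u^2U^2$, and $\det H\ge4v^2+15u^2U^2$. The Hessian is thus positive definite away from the origin. So $f$ is strictly convex, with unique minimizer $0$ and compact level sets. Solving $f_v=0$ gives

$$h(u)=-\frac{u^q}{8q(q-1)}+O(|u|^{q+2}),\qquad \phi(u)=u^p+O(|u|^{p+2}).$$

We next prove that $x_k\to0$, by the argument of Zhang and Hager [16]. The iterates stay in the initial level set. By Lemma 3.1, $\{t_k\}$ is bounded away from zero, and $\|s_k\|\ge cG_k$. At successful iterations, the angle test also gives $\sigma_k\|s_k\|\ge cG_k$.

Since $m_k(\alpha s_k)\ge\alpha g_k^\top s_k$, Taylor's formula and the angle test show that (10) holds whenever $\alpha\|s_k\|\le cG_k$, for a small enough $c$. Thus $\|d_k\|\ge cG_k$. As $\{Q_k\}$ is bounded,

$$C_k-C_{k+1}=\frac{C_k-f(x_{k+1})}{Q_{k+1}}\ge\frac{\gamma_1\theta\,G_k\|d_k\|}{2Q_{k+1}}\ge c\,G_k^2 .$$

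Every infinite run therefore has $G_k\to0$, and so $x_k\to0$.

Suppose finally that $u_k\ne0$ for all $k$ and that the run is not a ravine run. By Theorem 4.4 i), the states are eventually stiff and $\sum_k\|x_k\|<\infty$. By Lemmas 3.2 and 3.3, late steps are unit steps that end by the residual test. In two variables, such a step is either $-A^{-1}g$ or $-\omega g$ with $0<\omega\le t$.

For (23), we have $f_u=O(|u|\|x\|^2)$ and $f_{uv}=O(|u|\|x\|)$. In either case, therefore,

$$u_{k+1}=u_k\big(1+O(\|x_k\|^2)\big).$$

It follows that $u_k$ has a nonzero limit, which is a contradiction. So the run is a ravine run, and (19) applies. □

These problems are not difficult for proximal Newton steps as such. If the parameter is simply multiplied by $\gamma_2$, without an angle test, the convergence is linear.

**Proposition 5.2.** *Suppose that Assumption A1 holds with $q\ge p/2+1$, and consider*

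$$x_{k+1}=x_k-(H_k+I/t_k)^{-1}g_k,$$

*with either $t_k=\gamma_2^kt_0$ or $t_k\equiv\infty$. There is $\delta>0$ such that this iteration is well defined and converges Q-linearly to $0$ whenever $0<|u_0|\le\delta$ and $\|w_0\|\le|u_0|^{p/2}$. For $t_k\equiv\infty$, which is Newton's method, the asymptotic ratio is $(p-2)/(p-1)$.*

*Proof.* In the stated region, $z$, $F_{uw}$ and $h'$ are $O(|u|^{p/2})$, and $h''=O(|u|^{p/2-1})$. By (3) and (5), the linear system takes the form

$$\big(\phi''+1/t+O(|u|^{p-1})\big)a+y^\top b=-\phi'+O(|u|^p),\qquad ay+(F_{ww}+I/t)b=-z,$$

where $y=F_{uw}+h'/t=O(|u|^{p/2})$. Eliminating $b$ shows that the system is nonsingular. Together with (7), it gives

$$a=-(1+O(|u|))\frac{\phi'}{\phi''+1/t},\qquad \|w_+\|\le\Big(\frac1{1+\mu t}+O(|u|)\Big)|u|^{p/2}. \tag{24}$$

In particular, $|u|/2\le|u_+|<|u|$. If $t\le1/|u|$, then $u_+/u=1-O(|u|)$ and $1/(1+\mu t)\le1/(1+\mu t_0)<1$. Otherwise $1/(1+\mu t)=O(|u|)$. In both cases $\|w_+\|\le|u_+|^{p/2}$ for small $\delta$, so the region is invariant.

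For Newton's method, the conclusion follows from (2) and (24). For $t_k=\gamma_2^kt_0$, put $\omega_k:=t_k\phi''(u_k)$. By (2) and (24), $\omega_{k+1}/\omega_k$ is bounded away from zero, and it equals $\gamma_2(1-O(\omega_k))$. This ratio exceeds $1$ when $\omega_k$ is small, so $\inf_k\omega_k>0$. Hence $|a_k|\ge c|u_k|$, and the convergence is Q-linear. □

For small $\delta$, these starting points are also covered by Theorem 4.4 ii). From such a point, Newton's method applied to (23) reaches $\|\nabla f\|\le\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The Algorithm INPPA, with $t_{\max}=\infty$ and the forcing terms of [14], needs at least $c\,\varepsilon^{-(p-4)/(4p-4)}$ iterations as $\varepsilon\to0$.

## 6 Final remarks

The global convergence theorem of [14] cannot be strengthened to a linear rate on singular problems, even for strictly convex polynomials in two variables. At minimizers of corank one, removing the upper safeguard gives linear convergence along sufficiently straight ravines. When $q\le p-2$, it only raises the exponent from $1/(p-2)$ to $2/(p-q-1)$. This exponent is unchanged by a larger growth factor, exact linear solves, the choice of nonmonotone weights or the removal of the angle test.

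The results are asymptotic and assume exact arithmetic. We have not determined whether the logarithm in (19) is needed for larger angle thresholds, a range that includes the values $\theta=10^{-4}$ and $\gamma_2=100$ of [14]. We have also not determined whether the bound $e^{-c\sqrt k}$ is sharp when $q=p-1$. Null spaces of higher dimension are not treated; see [8] for the difficulties that they cause already for Newton's method.

## 7 Appendix

The inner solver combines the step length control of [15] with the curvature test of [5].

**Algorithm CG-Steihaug.** Start from $s^0=0$ and $\rho^0=\pi^0=-g$. For $i=0,1,\dots$:

1. If $(\pi^i)^\top A\pi^i\le\epsilon\|\pi^i\|^2$, return the point $s^i+\omega\pi^i$, $\omega>0$, of norm $tG$.
2. Put $\omega_i=\|\rho^i\|^2/(\pi^i)^\top A\pi^i$ and $s^{i+1}=s^i+\omega_i\pi^i$. If $\|s^{i+1}\|\ge tG$, return the point of norm $tG$ on the segment $[s^i,s^{i+1}]$.
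3. Put $\rho^{i+1}=-g-As^{i+1}$. If $\|\rho^{i+1}\|\le\eta G$, return $s^{i+1}$. Otherwise set $\pi^{i+1}=\rho^{i+1}+(\|\rho^{i+1}\|/\|\rho^i\|)^2\pi^i$.

At every index reached, the standard conjugate gradient identities give

$$(s^i)^\top\rho^i=(s^i)^\top A\pi^i=0,\qquad (\pi^i)^\top\rho^i=-g^\top\pi^i=\|\rho^i\|^2,\qquad (s^i)^\top\pi^i\ge0;$$

see [5, Theorem A.1] and [15, Theorem 2.1 and its proof]. In particular, the norms $\|s^i\|$ increase.

*Proof of Lemma 3.1 i) and ii).* The output has the form $s=s^i+\omega\pi^i$, with $\omega>0$ and $\|s\|\le tG$. If the boundary is reached at $i=0$, then $s=-tg$. Otherwise $-g^\top s\ge\omega_0G^2$. In both cases, $-g^\top s\ge G^2/(M+1/t)$.

The identities above also give

$$s^\top As+g^\top s=\omega^2(\pi^i)^\top A\pi^i-\omega\|\rho^i\|^2 .$$

On exit at Step 2 or Step 3, this quantity is nonpositive, and at Step 3 it is zero. On exit at Step 1, it is at most $\epsilon\omega^2\|\pi^i\|^2\le\epsilon\|s\|^2\le\|s\|^2/t$. Hence $s^\top Hs\le-g^\top s$ in every case.

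Under the hypotheses of ii), the test in Step 1 is never satisfied. The untruncated iterates reach $-A^{-1}g$ with increasing norms, so the test in Step 2 is never satisfied either. The exit therefore occurs at Step 3, which gives (11). □
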